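\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\DeclareMathOperator{\df}{def}

\title{\textbf{A Short Hardness Proof for the Nucleolus of\\ Bipartite 3-Matching Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
K\"onemann, Toth, and Zhou proved that recognizing the nucleolus of an unweighted
3-matching game is NP-hard (under Turing reductions) on bipartite graphs of maximum
degree at most 7. We give a short proof by a single direct reduction from exact cover.
The argument uses only the definition of the nucleolus and degree counting. It also
lowers the degree bound to 4, which is best possible unless $\mathrm{P}=\mathrm{NP}$.
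\end{abstract}

\section{Introduction}

Suppose that certain pairs of firms can run a joint project worth one unit, and that no
firm can take part in more than three projects. The firms run as many projects as they
can, and must then divide the proceeds.

This situation is described by the \emph{unweighted 3-matching game} on a simple graph
$G=(N,E)$. The vertices are the \emph{players}, and sets of players are
\emph{coalitions}. A \emph{3-matching} is a set of edges, without repetitions, of which
at most three meet any vertex. The \emph{value} $\nu(S)$ of a coalition $S$ is the largest
size of a 3-matching in $G[S]$. Arbitrary vertex capacities $b$ and edge weights give the
wider class of \emph{$b$-matching games}.

An \emph{allocation} $x\in\mathbb{R}^N$ pays $x(S):=\sum_{v\in S}x(v)$ to the coalition
$S$. It is an \emph{imputation} if $x\geq 0$ and $x(N)=\nu(N)$. The \emph{excess} of $S$ is
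\[
  e(S,x):=x(S)-\nu(S),
\]
and the imputations with no negative excess form the \emph{core}. Let $\theta(x)$ list
the excesses of all coalitions other than $\varnothing$ and $N$, from smallest to largest.
Exactly one imputation makes $\theta$ lexicographically largest \cite{Sch69}. It is
called the \emph{nucleolus}.

We prove the following theorem in Section~\ref{sec:hardness}.

\begin{thm}\label{thm:main}
Given a bipartite graph $G$ of maximum degree 4 and an allocation $x$, it is NP-hard to
decide whether $x$ is the nucleolus of the unweighted 3-matching game on $G$. This holds
even for $x\equiv\frac32$.
\end{thm}

With degree bound 7, this is the main theorem of K\"onemann, Toth, and Zhou
\cite[Theorem~1.1]{KTZ21}. Hardness has the same meaning here as there. Both reductions
send an instance of an NP-complete problem to a game whose nucleolus is
$x\equiv\frac32$ exactly when the answer is ``no''. The problem is therefore coNP-hard
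under many-one reductions, and NP-hard under Turing reductions with one query.

The proof in \cite{KTZ21}, which is the only earlier one we know, has two stages. The
first reduces exact cover to a new problem, \textsc{Two from Cubic Subgraph}, by means of
a connectivity lemma and a case analysis on the positions of two exceptional vertices.
The second attaches a copy of $K_{3,3}$ to every vertex and follows two rounds of the
Kopelowitz scheme of linear programs, using two tables of excesses.

We replace both stages by one graph, built on two ideas. First, we add three copies of
the ground set to the exact cover instance. The resulting graph already has a spanning
cubic subgraph, so no $K_{3,3}$ is needed. Second, we represent each set by a cycle that
runs through its elements twice. A coalition of small excess must treat the two laps
alike, and it cannot afford to break the cycle in both. This replaces the connectivity
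lemma and the case analysis.

\subsection{Related Work}

For $b\equiv1$, the nucleolus can be found in polynomial time. This was shown by Solymosi
and Raghavan for bipartite graphs \cite{SR94}, by Kern and Paulusma for unweighted graphs
\cite{KP03}, and by K\"onemann, Pashkovich, and Toth in general \cite{KPT20}. For
$b\equiv3$, Bir\'o et al.\ showed that core membership is coNP-complete on unweighted
bipartite graphs \cite{BKPW18}. Aziz and Cs\'aji recently proved that finding a point of
the nucleon, a multiplicative analogue of the nucleolus, is NP-hard for $b\leq 3$ on
general graphs \cite{AC26}. See \cite{BBJPY23} for a survey.

If $G$ has maximum degree at most 3, then $\nu(S)$ is simply the number of edges of $G[S]$.
Deng and Papadimitriou showed that the nucleolus of this game pays each vertex half its
degree \cite{DP94}. So the degree bound in Theorem~\ref{thm:main} cannot be lowered unless
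$\mathrm{P}=\mathrm{NP}$.

We use no lemma of \cite{KTZ21}, but several ideas below come from earlier work.
Plesn\'ik encoded exact covers as cubic subgraphs, using connected sets of degree-3
vertices that must be taken whole or not at all \cite{Ple84}. Bir\'o et al.\ connected
cubic subgraphs to 3-matching games \cite{BKPW18}. From \cite{KTZ21} we take the choice
of the allocation $\frac32$, the plan of certifying it by a gap between the excesses $0$
and $\frac32$, and the use of coupled copies of the instance to control nearly cubic
subgraphs. The transfer in Lemma~\ref{lem:yes} is the standard argument that the
nucleolus lies in the kernel \cite{Sch69}.

\subsection{Excess and Deficiency}

Subgraphs need not be induced. A subgraph $H$ of $G$ is \emph{cubic} if all its degrees
equal 3, and \emph{subcubic} if they are at most 3. The \emph{deficiency} of a subcubic
subgraph is
\[
  \df(H):=\sum_{v\in V(H)}\bigl(3-\deg_H(v)\bigr)=3|V(H)|-2|E(H)|.
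\]
Write $x^*\equiv\frac32$. The 3-matchings of $G[S]$ are the edge sets of the subcubic
subgraphs with vertex set $S$, so
\begin{equation}\label{eq:excess}
  e(S,x^*)=\tfrac12\min\{\df(H): H\text{ is a subcubic subgraph of $G$ with }V(H)=S\}.
\end{equation}
Thus $e(S,x^*)$ is a non-negative multiple of $\frac12$, and it is zero exactly when $S$
is the vertex set of a cubic subgraph.

\section{Hardness}\label{sec:hardness}

We start from the same classical problem as \cite{KTZ21}.

\begin{prob}[\textsc{Restricted Exact Cover by 3-Sets}]
We are given a non-empty finite set $X$ and a family $\mathcal T$ of 3-element subsets of
$X$, with every element of $X$ in exactly three members of $\mathcal T$. Decide whether
there is an \emph{exact cover}, that is, a subfamily of $\mathcal T$ that partitions $X$.
\end{prob}

\begin{thm}[Gonzalez \cite{Gon85}]\label{thm:x3c}
\textsc{Restricted Exact Cover by 3-Sets} is NP-complete.
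\end{thm}

Section~\ref{sec:reduction} builds the graph and derives Theorem~\ref{thm:main} from one
proposition about its subgraphs. Section~\ref{sec:small} proves that proposition.

\subsection{The Reduction}\label{sec:reduction}

Fix an instance $(X,\mathcal T)$. Let $\mathcal Z=\{Z_1,Z_2,Z_3\}$ consist of three new
labelled sets, each having all of $X$ as its elements. Every $a\in X$ now lies in three
members of $\mathcal T$ and three members of $\mathcal Z$. We construct $G=(N,E)$ in two
steps.

\paragraph{Step I: Cells.}
For each $a\in X$ and $i\in\{1,2,3,4\}$, create a tree on eight new vertices, called the
\emph{cell} $(a,i)$. It has two \emph{centres} $p_{a,i}$ and $q_{a,i}$, joined by an edge
called the \emph{link}. It also has a \emph{port} $(A,a,i)$ for each of the six sets
$A\in\mathcal T\cup\mathcal Z$ that contain $a$. This port is adjacent to $p_{a,i}$ if
$A\in\mathcal T$, and to $q_{a,i}$ if $A\in\mathcal Z$. See Figure~\ref{fig:cell}.

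\paragraph{Step II: Rings.}
For each $A=\{a_1,\dots,a_k\}$ in $\mathcal T\cup\mathcal Z$, join the $4k$ ports
$(A,a,i)$ into a cycle $R_A$, called the \emph{ring} of $A$, that visits their cells in
the order
\[
  \underbrace{(a_1,1),(a_1,2),\ \dots,\ (a_k,1),(a_k,2)}_{\text{first lap}},\quad
  \underbrace{(a_1,3),(a_1,4),\ \dots,\ (a_k,3),(a_k,4)}_{\text{second lap}}.
\]

\begin{figure}[ht]
\centering
\begin{tikzpicture}[
  centre/.style={circle,fill,inner sep=2.4pt},
  port/.style={circle,draw,inner sep=2pt}]
  \node[centre,label=below:{$p_{a,i}$}] (p) at (-1,0) {};
  \node[centre,label=below:{$q_{a,i}$}] (q) at (1,0) {};
  \draw[very thick] (p) -- node[above] {link} (q);
  \foreach \j/\h in {1/1.2,2/0,3/-1.2} {
    \node[port,label={[yshift=2pt]above:{\small $(T_{\j},a,i)$}}] (t\j) at (-4,\h) {};
    \node[port,label={[yshift=2pt]above:{\small $(Z_{\j},a,i)$}}] (z\j) at (4,\h) {};
    \draw (p) -- (t\j);
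    \draw (q) -- (z\j);
    \draw[dashed] (t\j) -- ++(-1.2,0.15);
    \draw[dashed] (t\j) -- ++(-1.2,-0.3);
    \draw[dashed] (z\j) -- ++(1.2,0.15);
    \draw[dashed] (z\j) -- ++(1.2,-0.3);
  }
\end{tikzpicture}
\caption{The cell $(a,i)$, where $T_1,T_2,T_3$ are the members of $\mathcal T$ containing
$a$. Ring edges are dashed.}
\label{fig:cell}
\end{figure}

The graph $G$ has $32|X|$ vertices. Ports have degree 3 and centres have degree 4. To see
that $G$ is bipartite, properly 2-colour each cell so that $p_{a,i}$ gets colour
$i\bmod 2$. The ports of a ring are attached either all to $p$-centres or all to
$q$-centres, and the parity of $i$ alternates around the ring. Hence the rings are
properly coloured too.

Deleting the links leaves a spanning cubic subgraph $F$. So $\nu(N)=\frac32|N|$, and $x^*$
is an imputation. An edge \emph{leaves} a coalition if exactly one of its ends lies in it.
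Call a coalition \emph{closed} if no edge of $F$ leaves it.

\begin{prop}\label{prop:closed}
Suppose there is no exact cover. If $H$ is a subcubic subgraph of $G$ with $\df(H)\leq2$,
then $V(H)$ is closed.
\end{prop}

\begin{lem}\label{lem:no}
If there is no exact cover, then $x^*$ is the nucleolus.
\end{lem}

\begin{proof}
Let $y$ be the nucleolus. Since $\theta(y)$ is lexicographically at least $\theta(x^*)$,
and $x^*$ has no negative excess, neither has $y$.

If $S$ is closed, then $F$ restricts to cubic subgraphs on $S$ and on $N\setminus S$.
Therefore $e(S,x^*)=0$ and
\[
  e(S,y)+e(N\setminus S,y)=y(N)-\tfrac32|N|=0,
\]
which forces $e(S,y)=0$. So the closed coalitions supply the same number of leading zeros
to $\theta(x^*)$ and to $\theta(y)$. In each vector, the next entry is the least excess of
a coalition that is not closed.

For $x^*$ this entry is at least $\frac32$, by \eqref{eq:excess} and
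Proposition~\ref{prop:closed}. Hence it is at least $\frac32$ for $y$. No singleton is
closed, so $y(v)=e(\{v\},y)\geq\frac32$ for every $v\in N$. As $y(N)=\frac32|N|$, we get
$y=x^*$.
\end{proof}

\begin{lem}\label{lem:yes}
If there is an exact cover, then $x^*$ is not the nucleolus.
\end{lem}

\begin{proof}
Delete from $G$ the vertices of $R_{Z_1}$ and of the rings of the sets in the cover. Every
centre loses exactly one neighbour, and the surviving ports lose none. The remaining graph
is cubic, so its vertex set $S_0$ has $e(S_0,x^*)=0$.

Pick a port $u$ on $R_{Z_1}$ and let $v$ be its centre. Then $v\in S_0$ and $u\notin S_0$.
Let $y$ be the imputation obtained from $x^*$ by moving $\frac14$ from $u$ to $v$. Since
$u$ has degree 3 in $G$, every cubic subgraph containing $u$ also contains $v$. Thus no
zero excess decreases. Every positive excess was at least $\frac12$, and so stays positive.
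The excess of $S_0$ rises from $0$ to $\frac14$. Hence $\theta(y)$ is non-negative and has
fewer zeros than $\theta(x^*)$, so it is lexicographically larger.
\end{proof}

Since $G$ can be built in polynomial time, Theorem~\ref{thm:main} follows from
Theorem~\ref{thm:x3c} and these two lemmas.

\subsection{Subgraphs of Small Deficiency}\label{sec:small}

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
Put $S:=V(H)$. A port has degree 3 in $G$, so a port in $S$ contributes one unit to
$\df(H)$ for each of its edges that is missing from $H$.

For a centre $c$, let $n(c)$ be the number of its three ports that lie in $S$. Call a cell
\emph{sound} if each of its centres in $S$ has degree 3 in $H$, and each of its ports in
$S$ is joined to its centre in $H$. The cells are disjoint and each unsound cell
contributes to $\df(H)$, so at most two cells are unsound.

Consider a sound cell with centres $p$ and $q$. Let $\lambda=1$ if its link is in $H$, and
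$\lambda=0$ otherwise. The numbers of edges of $H$ at $p$ and at $q$ are $n(p)+\lambda$ and
$n(q)+\lambda$, and each is $0$ or $3$. Therefore
\begin{equation}\label{eq:cell}
  n(p),n(q)\in\{0,3\}\qquad\text{or}\qquad n(p)=n(q)=2.
\end{equation}
In particular $n(p)\equiv n(q)\pmod 3$. So in a sound cell, knowing which of five ports lie
in $S$ determines whether the sixth does.

\medskip\noindent
\underline{Claim 1: Every ring lies wholly inside $S$ or wholly outside $S$.}

\smallskip\noindent
Suppose $S$ splits the ring $R_A$. Then at least two edges of $R_A$ leave $S$, and these
use up all the deficiency allowed. It follows that exactly two edges of $R_A$ leave $S$,
that no other ring is split, and that every cell is sound. In particular, $S$ meets $R_A$
in a single proper arc.

Fix $a\in A$. The other five rings through the cells $(a,1),\dots,(a,4)$ are not split,
and these cells are sound. So whether $(A,a,i)$ lies in $S$ does not depend on $i$. The
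arc is therefore preserved by the half-turn of $R_A$ that exchanges the two laps. This is
impossible, since the half-turn moves the first vertex of the arc.

\medskip\noindent
\underline{Claim 2: Every centre $c$ has $n(c)\in\{0,3\}$.}

\smallskip\noindent
Let $\alpha(a)$ count the members of $\mathcal T$ that contain $a$ and whose rings lie in
$S$. Let $\beta$ count the members of $\mathcal Z$ whose rings lie in $S$. By Claim~1,
$n(p_{a,i})=\alpha(a)$ and $n(q_{a,i})=\beta$ for all $a$ and $i$. At least one of the four
cells of each element $a$ is sound, so every pair $(\alpha(a),\beta)$ satisfies
\eqref{eq:cell}.

If $\beta=2$, then $\alpha(a)=2$ for all $a\in X$, and the members of $\mathcal T$ whose
rings lie outside $S$ form an exact cover. Hence $\beta\neq2$, and \eqref{eq:cell} gives
the claim.

\medskip\noindent
\underline{Claim 3: A centre $c$ lies in $S$ if $n(c)=3$, and outside $S$ if $n(c)=0$.}

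\smallskip\noindent
If $n(c)=3$ and $c\notin S$, then three ports in $S$ each miss an edge, so $\df(H)\geq3$.
Suppose instead that $n(c)=0$ and $c\in S$. The only edge available to $c$ is its link
$cc'$, so $c$ contributes at least 2 to $\df(H)$. Hence the link is in $H$ and no other
vertex contributes. Then $c'$ has degree 3 in $H$ and is joined to each of its ports in
$S$. This gives $n(c')=2$, contrary to Claim~2.

\medskip
Every edge of $F$ lies on a ring or joins a port to its centre. By the three claims, no
such edge leaves $S$.
\end{proof}

\section{Conclusion}

One reduction from exact cover shows that recognizing, and hence computing, the nucleolus
of an unweighted 3-matching game is NP-hard on bipartite graphs of maximum degree 4.
Together with the formula of \cite{DP94} for maximum degree 3, this locates the degree at
which the problem becomes hard. Our argument needs capacity 3, and says nothing about
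games with $b\leq2$, whose complexity is asked for in \cite{KTZ21,BBJPY23}.

\begin{thebibliography}{99}

\bibitem{AC26}
H.~Aziz and G.~Cs\'aji.
Computing the nucleon of matching games.
arXiv:2610.29731, 2026.

\bibitem{BBJPY23}
M.~Benedek, P.~Bir\'o, M.~Johnson, D.~Paulusma, and X.~Ye.
The complexity of matching games: a survey.
\emph{Journal of Artificial Intelligence Research} 77, 2023. arXiv:2202.06898.

\bibitem{BKPW18}
P.~Bir\'o, W.~Kern, D.~Paulusma, and P.~Wojuteczky.
The stable fixtures problem with payments.
\emph{Games and Economic Behavior} 108, 2018. arXiv:1508.06420.

\bibitem{DP94}
X.~Deng and C.~H. Papadimitriou.
On the complexity of cooperative solution concepts.
\emph{Mathematics of Operations Research} 19:257--266, 1994.

\bibitem{Gon85}
T.~F. Gonzalez.
Clustering to minimize the maximum intercluster distance.
\emph{Theoretical Computer Science} 38:293--306, 1985. Appendix~A.

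\bibitem{KP03}
W.~Kern and D.~Paulusma.
Matching games: the least core and the nucleolus.
\emph{Mathematics of Operations Research} 28:294--308, 2003.

\bibitem{KPT20}
J.~K\"onemann, K.~Pashkovich, and J.~Toth.
Computing the nucleolus of weighted cooperative matching games in polynomial time.
\emph{Mathematical Programming} 183, 2020. arXiv:1803.03249.

\bibitem{KTZ21}
J.~K\"onemann, J.~Toth, and F.~Zhou.
On the complexity of nucleolus computation for bipartite $b$-matching games.
arXiv:2105.07161, 2021.

\bibitem{Ple84}
J.~Plesn\'ik.
A note on the complexity of finding regular subgraphs.
\emph{Discrete Mathematics} 49:161--167, 1984.

\bibitem{Sch69}
D.~Schmeidler.
The nucleolus of a characteristic function game.
\emph{SIAM Journal on Applied Mathematics} 17:1163--1170, 1969.

\bibitem{SR94}
T.~Solymosi and T.~E.~S. Raghavan.
An algorithm for finding the nucleolus of assignment games.
\emph{International Journal of Game Theory} 23:119--143, 1994.

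\end{thebibliography}

\end{document}
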